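\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{font=\normalfont}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\title{Harmonic hierarchies without harmonic analysis.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cristancho and Velasco on the convergence of harmonic hierarchies, a family of polyhedral inner approximations to the cone of nonnegative forms. The hypotheses and the constant are unchanged. Irreducible representations, zonal harmonics and diagonalization are replaced by a reflection and by the observation that a rotation-invariant function on the sphere equals its mean. As a complement, we obtain the quadratic rate of convergence from an explicit kernel, with no eigenvalue problem.
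\end{abstract}

\maketitle

\section{Introduction}

A number $\lambda$ is a lower bound for a form $f$ of degree $2k$ on the unit sphere $S\subseteq\RR^n$ exactly when $f-\lambda\|x\|^{2k}$ lies in the cone $P_{2k}$ of nonnegative forms of that degree. Tractable cones inside $P_{2k}$ therefore yield computable lower bounds for polynomial minimization. Cristancho and Velasco~\cite{CV} constructed sequences of polyhedral cones of this kind, called {\it harmonic hierarchies}, and proved a quantitative convergence theorem for them by harmonic analysis on $S$. In this article we derive their theorem from two elementary lemmas on orthogonal symmetry.

We first fix notation. Let $n\geq 2$ and $k\geq 1$, let $\mu$ be the area measure on $S$ and let $R_{2k}$ be the space of real forms of degree $2k$ in $n$ variables. We identify forms with their restrictions to $S$ and give $R_{2k}$ the inner product of $L^2(\mu)$, with norm $\|\cdot\|_2$. Since $\|x\|^2=1$ on $S$, we have $R_0\subseteq R_2\subseteq R_4\subseteq\cdots$. A {\it cubature rule of degree $2t$} consists of a finite set $X\subseteq S$ and weights $W:X\to\RR_{>0}$ such that $\int_S f\,d\mu=\sum_{z\in X}W(z)f(z)$ for all $f\in R_{2t}$. The {\it averaging operator} of a univariate polynomial $h$ is
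\[
\Gamma_h f(x):=\int_S h(\langle x,y\rangle)f(y)\,d\mu(y),\qquad x\in S.
\]
It maps $R_{2k}$ to itself (Lemma~\ref{lem: degree}), and we write $\hat\Gamma_h$ for the resulting endomorphism. The odd part of $h$ contributes nothing to $\hat\Gamma_h$, and the even part of a polynomial nonnegative on $[-1,1]$ is again nonnegative there. So nothing is lost by taking $h$ even.

\begin{construction}[\cite{CV}, Construction 1.3]\label{Const: HH}
Choose a cubature rule $(X_{2t},W_{2t})$ of degree $2t$ for each $t$, and even polynomials $h_s$, $s\in\NN$, of degrees $d_s$, that are nonnegative on $[-1,1]$. The associated {\it linear harmonic hierarchy} is the sequence
\[
A_s:=\hat\Gamma_{h_s}(Q_s),\qquad\text{where}\quad Q_s:=\{F\in R_{2k}: F\geq 0\text{ on }X_{2(k+d_s)}\}.
\]
\end{construction}

Convergence is measured by the {\it Frobenius threshold}
\[
\tau_{2k}(h):=\|\hat\Gamma_h^{-1}-I\|_F,
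\]
which we set to $\infty$ if $\hat\Gamma_h$ is singular. Here $\|T\|_F^2=\sum_i\|Te_i\|_2^2$ for any orthonormal basis $(e_i)$ of $R_{2k}$. The following is the main theorem of~\cite{CV}, except that a strict inequality is assumed there in part (2).

\begin{theorem}[\cite{CV}, Theorem 1.4]\label{Thm: main}
In Construction~\ref{Const: HH}:
\begin{enumerate}
\item Each $A_s$ is a polyhedral cone contained in $P_{2k}$.
\item If $\hat\Gamma_{h_s}$ is invertible, then $A_s$ contains every $f\in R_{2k}$ with
\[
\min_{z\in X_{2(k+d_s)}}f(z)\geq\frac{\tau_{2k}(h_s)}{\sqrt{\mu(S)}}\,\|f\|_2.
\]
\item If $\tau_{2k}(h_s)\to 0$, then each $f\in R_{2k}$ that is strictly positive on $S$ lies in $A_s$ for all large $s$, and $P_{2k}=\overline{\bigcup_s A_s}$.
\end{enumerate}
\end{theorem}

The complete proof occupies Section~\ref{Sec: Symmetry} and the opening of Section~\ref{Sec: Hierarchies}. The rest of the article is about evaluating $\tau_{2k}$. In Section~\ref{Sec: Threshold} we verify the second description of the threshold given in~\cite{CV}, namely
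\begin{equation}\label{eq: tau}
\tau_{2k}(h)^2=\sum_{j=0}^{k}\dim(H_{2j})\left(\frac{1}{\lambda_{2j}}-1\right)^2,
\end{equation}
where $H_{2j}$ is the space of harmonic forms of degree $2j$ and the $\lambda_{2j}$ are the normalized Gegenbauer coefficients of $h$. In Section~\ref{Sec: Kernels} we recover the rates of~\cite[Corollary 1.5]{CV} and show that an explicit kernel attains the faster one.

\begin{corollary}\label{cor: rates}
Let $n\geq 3$, let $D_{2k}:=\max_{j\leq k}\dim(H_{2j})$ and scale all kernels so that $\lambda_0=1$.
\begin{enumerate}
\item If $h_s$ is proportional to $t^{2s}$, then as $s\to\infty$
\[
\frac{1+\frac n2}{s}\leq\tau_{2k}(h_s)\leq D_{2k}\frac{k^2+\frac{kn}{2}}{s}+O\left(\tfrac1{s^2}\right).
\]
\item If $h_s$ is proportional to the square of the Gegenbauer polynomial $C_s^{(n/2+1)}$, then
\[
\tau_{2k}(h_s)\leq 2\sqrt{D_{2k}}\,\epsilon_s\qquad\text{whenever}\quad
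\epsilon_s:=\frac{k^2(2k+n-2)(n+3)}{s^2}\leq\frac12.
\]
The same holds if $h_s$ minimizes $\sum_{j=1}^k(1-\lambda_{2j})$ among squares of polynomials of degree at most $s$ with $\lambda_0=1$.
\end{enumerate}
\end{corollary}

For fixed $k$, part (2) is the bound $\sqrt{D_{2k}}\,k^2n^2O(1/s^2)$ of~\cite{CV}. For $k\leq n$, which is the range of the estimate from~\cite{FF} used there, we have $\epsilon_s\leq 6k^2n^2/s^2$.

\subsection{Relation to earlier work.}
The only other proof of Theorem~\ref{Thm: main} that we know is the original one. It uses the decomposition of $R_{2k}$ into irreducible representations to show that $\hat\Gamma_h$ is well defined, constructs the zonal harmonics, diagonalizes $\hat\Gamma_h$, bounds each harmonic component of $f$ and recombines the bounds (Lemma 4.1, Theorem 3.2 and Lemmas 1.2, 3.4 and 4.2 of~\cite{CV}). Our Lemmas~\ref{lem: degree} and~\ref{lem: norm} replace these five steps. The final deduction from them follows~\cite{CV}. Its underlying idea, inverting a positive kernel that is close to the identity, goes back to Reznick~\cite{Rez}, Blekherman~\cite{Ble} and Fang and Fawzi~\cite{FF}.

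Both lemmas rest on classical devices. Exchanging two points by an isometry is Gelfand's trick. That the squares of an orthonormal basis of an invariant space add up to a constant is familiar from the theory of spherical harmonics~\cite[Chapter IV]{SW}, and it gives the case $T=I$ of Lemma~\ref{lem: norm} (see also~\cite{Bar}). The simplification comes from applying that argument directly to the error operator $\hat\Gamma_h^{-1}-I$. The Frobenius norm then appears as an integral, and no eigenvalue is needed.

Lemma~\ref{lem: diagonal} is the Funk--Hecke formula, with a version of its textbook proof. The rates in Corollary~\ref{cor: rates} are due to~\cite{Ble,FF,CV}. Reducing them to one moment of the kernel, as we do, is the method of Newman and Shapiro~\cite{NS} and of~\cite{FF}. The quadratic rate is proved in~\cite{FF} from the spectrum of a Jacobi matrix and a bound on the largest zero of a Gegenbauer polynomial, and later work such as~\cite{BL,TT} relies on that result. We use the exact computation in Lemma~\ref{lem: moment} instead.

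\section{Symmetry on spheres}\label{Sec: Symmetry}

Call a linear map $T:R_{2k}\to R_{2k}$ {\it equivariant} if $T(f\circ U)=(Tf)\circ U$ for all $f\in R_{2k}$ and $U\in O(n)$. Our first lemma shows that averaging operators are maps of this kind.

\begin{lemma}\label{lem: degree}
For every polynomial $h$, the operator $\Gamma_h$ maps $R_{2k}$ to itself, and its restriction $\hat\Gamma_h$ is equivariant.
\end{lemma}

\begin{proof}
The powers $p_a(y):=\langle a,y\rangle^{2k}$ with $a\in S$ span $R_{2k}$. Indeed, if a linear functional $\ell$ annihilates them, then the form $a\mapsto\ell(p_a)=\sum_{|\beta|=2k}\binom{2k}{\beta}\ell(y^\beta)a^\beta$ is zero, so $\ell$ annihilates every monomial. For $a,x\in S$, changing variables by a reflection that exchanges $a$ and $x$ gives
\[
\Gamma_hp_a(x)=\int_S h(\langle x,y\rangle)\langle a,y\rangle^{2k}\,d\mu(y)
=\int_S h(\langle a,y\rangle)\langle x,y\rangle^{2k}\,d\mu(y),
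\]
and the right-hand side is a form of degree $2k$ in $x$. Equivariance follows from the substitution $y\mapsto Uy$ in the integral defining $\Gamma_hf(Ux)$.
\end{proof}

The second lemma identifies the Frobenius norm of an equivariant map with a multiple of its norm from $L^2$ to $L^\infty$.

\begin{lemma}\label{lem: norm}
If $T:R_{2k}\to R_{2k}$ is equivariant, then for every $x\in S$
\[
\max_{\|f\|_2\leq 1}|Tf(x)|=\frac{\|T\|_F}{\sqrt{\mu(S)}}.
\]
\end{lemma}

\begin{proof}
Call the left-hand side $N(x)$. Since $Tf(Ux)=T(f\circ U)(x)$ and $f\mapsto f\circ U$ maps the unit ball onto itself, $N(Ux)=N(x)$ for all $U\in O(n)$. Thus $N$ is constant. The norm of the functional $f\mapsto Tf(x)$, computed in an orthonormal basis $(e_i)$, is given by $N(x)^2=\sum_i (Te_i)(x)^2$. Integrating over $S$ yields $\mu(S)N^2=\|T\|_F^2$.
\end{proof}

\section{Convergence of harmonic hierarchies}\label{Sec: Hierarchies}

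\begin{proof}[Proof of Theorem~\ref{Thm: main}]
Write $(X,W)$ for the rule of degree $2(k+d_s)$.

(1) The cone $Q_s$ is defined by finitely many linear inequalities, so its linear image $A_s\subseteq R_{2k}$ is polyhedral. Let $F\in Q_s$ and $x\in S$. The function $y\mapsto h_s(\langle x,y\rangle)F(y)$ is a sum of forms of even degree at most $2k+d_s$, so on $S$ it belongs to $R_{2(k+d_s)}$. Hence
\[
\hat\Gamma_{h_s}F(x)=\sum_{z\in X}W(z)\,h_s(\langle x,z\rangle)F(z)\geq 0.
\]

(2) Put $F:=\hat\Gamma_{h_s}^{-1}f$. The map $T:=\hat\Gamma_{h_s}^{-1}-I$ is equivariant by Lemma~\ref{lem: degree}, so Lemma~\ref{lem: norm} gives, for every $z\in X$,
\[
F(z)=f(z)+Tf(z)\geq f(z)-\frac{\tau_{2k}(h_s)}{\sqrt{\mu(S)}}\,\|f\|_2\geq 0.
\]
Thus $F\in Q_s$ and $f=\hat\Gamma_{h_s}F\in A_s$.

(3) If $\min_S f>0$ and $\tau_{2k}(h_s)\to0$, then the hypotheses of (2) hold for all large $s$. The cone $P_{2k}$ is closed and contains every $A_s$, and each $f\in P_{2k}$ is the limit of the strictly positive forms $f+\varepsilon\|x\|^{2k}$ as $\varepsilon\downarrow0$.
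\end{proof}

\begin{remark}
In~\cite{CV} the operator attached to $h=\sum_j a_{2j}t^{2j}$ is defined by the expression $\sum_j a_{2j}\|x\|^{2(k-j)}\int_S\langle x,y\rangle^{2j}f(y)\,d\mu(y)$. This function is homogeneous of degree $2k$ and equals $\Gamma_hf$ on $S$, so it is our form $\hat\Gamma_hf$.
\end{remark}

\subsection{Computing the threshold.}\label{Sec: Threshold}

For any $x\in S$, the image of $\mu$ under $y\mapsto\langle x,y\rangle$ is a measure $\nu$ on $[-1,1]$ with density proportional to $(1-t^2)^{(n-3)/2}$. Let $G_m=G_{m,n}$ be the orthogonal polynomial of degree $m$ for $\nu$ with $G_m(1)=1$. For $n\geq3$ it is a multiple of $C_m^{((n-2)/2)}$. The normalized Gegenbauer polynomials of~\cite{CV} are $g_m:=\frac{\dim(H_m)}{\mu(S)}G_m$, and the coefficients of an even polynomial $h$ are defined by $h=\sum_j\lambda_{2j}g_{2j}$.

Let $E_j$ be the orthogonal complement of $R_{2j-2}$ in $R_{2j}$, where $R_{-2}=0$. These spaces are mutually orthogonal and stable under $O(n)$, and $R_{2k}=E_0\oplus\dots\oplus E_k$. The only fact about harmonic forms that we need is the standard count $\dim(H_{2j})=\dim(R_{2j})-\dim(R_{2j-2})=\dim(E_j)$; see~\cite[Chapter IV, \S2]{SW}.

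\begin{lemma}\label{lem: diagonal}
The operator $\Gamma_h$ acts on $E_j$ as multiplication by $\lambda_{2j}$, and $\lambda_{2j}=\int hG_{2j}\,d\nu$. In particular~\eqref{eq: tau} holds.
\end{lemma}

\begin{proof}
Let $(e_i)$ be an orthonormal basis of $E_j$. The kernel $K(x,y):=\sum_ie_i(x)e_i(y)$ of the orthogonal projection onto $E_j$ does not depend on the basis. It is therefore $O(n)$-invariant, so $K(x,y)=\kappa(\langle x,y\rangle)$ for some function $\kappa$. Taking $x=(1,0,\dots,0)$ and averaging over $y=(t,\pm\sqrt{1-t^2},0,\dots,0)$ shows that $\kappa$ is an even polynomial of degree at most $2j$. Since $K(x,\cdot)\in E_j$ is orthogonal to $\langle x,\cdot\rangle^{2l}$ for $l<j$, the polynomial $\kappa$ is a multiple of $G_{2j}$. Since $\mu(S)\kappa(1)=\int_SK(x,x)\,d\mu(x)=\dim(E_j)$, it equals $g_{2j}$.

Thus $\Gamma_{g_{2j}}$ is the projection onto $E_j$, which proves the first claim and~\eqref{eq: tau}. For the integral formula, apply $\Gamma_h$ to $G_{2j}(\langle x,\cdot\rangle)\in E_j$ and evaluate at $x$.
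\end{proof}

\begin{remark}
The sum in~\eqref{eq: tau} is printed in~\cite{CV} with upper limit $2k$, although the proof there uses $k$. The longer sum is at least as large, so Theorem~\ref{Thm: main} also holds under that reading.
\end{remark}

\subsection{Explicit kernels.}\label{Sec: Kernels}

Let $n\geq3$. We use three classical facts~\cite[\S4.7 and Theorem 7.33.1]{Sze}: $G_{m,n}$ has the parity of $m$, it satisfies $|G_{m,n}|\leq1$ on $[-1,1]$, and
\begin{equation}\label{eq: derivative}
G_{m,n}'=\frac{m(m+n-2)}{n-1}\,G_{m-1,n+2}.
\end{equation}
By the mean value theorem they give
\[
0\leq 1-G_{2j}(t)\leq G_{2j}'(1)(1-|t|)\leq G_{2j}'(1)(1-t^2)\qquad\text{on }[-1,1].
\]
Suppose $h\geq0$ on $[-1,1]$ and $\lambda_0=\int h\,d\nu=1$. Integrating against $h\,d\nu$, we get
\begin{equation}\label{eq: moment}
0\leq1-\lambda_{2j}\leq\frac{2j(2j+n-2)}{n-1}\,\delta(h),\qquad\text{where}\quad\delta(h):=\int(1-t^2)h\,d\nu.
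\end{equation}
So it is enough to find kernels with small $\delta(h)$.

\begin{lemma}\label{lem: moment}
Let $q:=G_{s,n+4}$, a multiple of $C_s^{(n/2+1)}$, and let $h:=q^2/\int q^2d\nu$. Then
\[
\delta(h)=\frac{(n-1)(n+3)}{2s(s+n+2)+n(n+3)}.
\]
\end{lemma}

\begin{proof}
Put $p:=G_{s+2,n}$ and $b:=\frac12(p'(1)-q'(1))$. The polynomial $p-q+b(1-t^2)q$ vanishes to second order at $1$, and by parity also at $-1$. Hence
\[
p-q+b(1-t^2)q=(1-t^2)^2r\qquad\text{with }\deg r\leq s-2.
\]
Multiply by $q$ and integrate against $\nu$. The term $pq$ contributes zero because $\deg q<s+2$. So does the right-hand side, because $q$ is the orthogonal polynomial of degree $s$ for $(1-t^2)^2d\nu$. What remains says that $b\,\delta(h)=1$. Finally, by~\eqref{eq: derivative},
\[
b=\frac12\left(\frac{(s+2)(s+n)}{n-1}-\frac{s(s+n+2)}{n+3}\right)=\frac{2s(s+n+2)+n(n+3)}{(n-1)(n+3)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: rates}]
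(1) A ratio of beta integrals gives $\delta(h_s)=\frac{n-1}{2s+n}$. By~\eqref{eq: moment}, $0\leq 1-\lambda_{2j}\leq\eta:=(2k^2+kn)/s$ for $j\leq k$. So~\eqref{eq: tau} gives $\tau_{2k}(h_s)\leq\sqrt{kD_{2k}}\,\eta/(1-\eta)$ once $\eta<1$. Since $n\geq3$ we have $\dim(H_{2j})\geq4j+1$. Hence $2\sqrt{kD_{2k}}\leq D_{2k}$, and the upper bound follows. From $G_2=1-\frac{n}{n-1}(1-t^2)$ we get $\lambda_2=\frac{2s}{2s+n}$, so the term $j=1$ of~\eqref{eq: tau} alone gives $\tau_{2k}(h_s)\geq\sqrt5\,\frac{n}{2s}\geq\frac{1+n/2}{s}$.

(2) Let $\rho:=\sum_{j=1}^k(1-\lambda_{2j})$. For the explicit kernel, Lemma~\ref{lem: moment} and~\eqref{eq: moment} give $1-\lambda_{2j}\leq j(2j+n-2)(n+3)/s^2$, so $\rho\leq\epsilon_s$. The minimizing kernel then also has $\rho\leq\epsilon_s$, and passing to its even part changes no $\lambda_{2j}$. In both cases the terms of $\rho$ are nonnegative, so $\epsilon_s\leq\frac12$ forces $\lambda_{2j}\geq\frac12$ for $j\leq k$. By~\eqref{eq: tau},
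\[
\tau_{2k}(h_s)\leq\sqrt{D_{2k}}\sum_{j=1}^k\frac{1-\lambda_{2j}}{\lambda_{2j}}\leq2\sqrt{D_{2k}}\,\epsilon_s.\qedhere
\]
\end{proof}

\end{document}
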